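\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\dP}{\delta_P}
\newcommand{\Tn}{\mathcal{T}_n}
\newcommand{\Lay}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}

\title{Islands and holes in half-mass conformal regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
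\maketitle

\begin{abstract}
The conformal region based on the half-mass radius is known to approach a
population central set in measure. We ask whether it also acquires the
shape of that set, and show that it does not. For a positive $C^1$ density
on $\R^d$, $d\ge2$, and a regular calibrated level, the Betti numbers of
the region satisfy $b_j\sim c_jn^{d-1}$ almost surely, with $c_j>0$ for
every $j<d$. This holds even when the target is a ball. Whatever the
density, components and holes occur in the limiting ratio $1:1$ in the
plane, and components, tunnels and cavities in the ratio $1:2:1$ in space.
The surface area converges to an explicit limit, strictly larger than the
area of the target. Dilating the region by $C\log n/n$ restores the correct
topology and preserves finite-sample validity, and no smaller order of
dilation suffices.
\end{abstract}

\section{Introduction}

Conformal prediction turns a score of atypicality into a prediction region
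whose coverage is guaranteed at every sample size \cite{VGS}. The guarantee
is silent about the appearance of the region, which depends on the score.
The quality of a region is usually measured by its volume, or by its
distance in measure from a population target \cite{LRW,Ohn}. A user who
draws the region also reads its shape: separate pieces suggest clusters,
and holes suggest atypical values among typical ones. Some methods enforce
connectedness by construction \cite{FTH}.

Cholaquidis, Joly and Moreno \cite{CJM} proposed a robust score, the
distance to the $k$-th nearest sample point with $k=\lfloor n/2\rfloor+1$.
They proved that the conformal region $\gamma^\alpha$ approaches a central
set $Q$ in measure, and that the empirical central set, which is the
$k$-fold cover by balls around the data, approaches $Q$ in Hausdorff
distance. They also display a disconnected central set for a bimodal law,
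and Elamir \cite{Ela} uses the same functional to represent several regions
of concentration. This leads to our question: \emph{how many components and
holes does the conformal region have, and are they those of $Q$?} Since the
score is a median of $n$ distances and involves no small bandwidth, one
might expect the topology to stabilize.

The topology of $k$-fold covers has been studied through order-$k$ Delaunay
mosaics \cite{EO,EN} and Morse theory \cite{RB1,RB2}. These works, the
closest to ours, give expected numbers of critical points, expected Euler
characteristics and coverage thresholds for homogeneous Poisson samples and
fixed $k$. Laws of large numbers for Betti numbers are known for unions of
small balls \cite{YSA}, where the growth is linear in $n$. A $k$-fold cover
is also an excursion set of a shot noise field, for which perimeters and
other additive functionals have been analysed \cite{BD,LR}. In topological
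inference one recovers the homology of a target by averaging the radius
over the mass parameter \cite{CCM}, by comparing two levels \cite{BMT}, or
by dilating an estimator by a multiple of its Hausdorff error \cite{CCL}.
We know of no earlier asymptotics for the Betti numbers of a $k$-fold cover
with $k$ proportional to $n$, nor of a full conformal region.

\paragraph{Our contribution.}
For a positive $C^1$ density and a regular calibrated level we prove the
following almost sure statements. They hold both for $\gamma^\alpha$ and
for the empirical central sets.
\begin{itemize}
\item For $0\le j\le d-1$, the $j$-th Betti number is asymptotic to
$c_jn^{d-1}$, where $c_j>0$, $c_j=c_{d-1-j}$ and $\sum_j(-1)^jc_j=0$
(Theorem~\ref{thm:betti}). Thus a standard Gaussian sample in the plane
produces of order $n$ components and of order $n$ holes.

\item The surface area converges to $\int_{\partial Q}\|\nabla\dP\|^{-1}$,
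where $\dP$ is the population half-mass radius. This always exceeds the
area of $\partial Q$ (Theorem~\ref{thm:area}).

\item The dilation by $C\log n/n$ is homeomorphic to $Q$, and slightly
larger dilations also have the correct limiting area
(Theorem~\ref{thm:repair}). This radius is far below the sampling error
$n^{-1/2}$ that a reconstruction based on Hausdorff distance would require.
The dilation by $c\log n/n$ still has at least $n^{d-1-\eta}$ components,
for any $\eta>0$ and small enough $c$ (Theorem~\ref{thm:sharp}).
\end{itemize}

The source of these phenomena is a local limit (Theorem~\ref{thm:local}):
at scale $1/n$, the boundary looks like that of a multiple cover by Poisson
half-spaces. Two difficulties arise. Each observation affects a macroscopic
part of the boundary, so there is no spatial independence, and the
conformal threshold depends on the data and on the query point. We deal
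with both by conditioning on a slightly blurred copy of the sample, which
gives concentration strong enough for a union bound over all possible
thresholds. The passage from local statistics to Betti numbers uses known
ideas: Mayer--Vietoris near-additivity as in \cite{YSA}, averaging over
windows and planting a local configuration as in \cite{NS}, and integration
against the Euler characteristic \cite{BG}.

\paragraph{Organization.}
Section~\ref{sec:setting} defines the regions and states the assumptions.
Section~\ref{sec:threshold} places the conformal threshold in a small
deterministic class. Section~\ref{sec:local} proves the local limit, and
Section~\ref{sec:betti} deduces the Betti numbers and the surface area.
Section~\ref{sec:repair} treats dilations. Auxiliary lemmas are in
Appendix~\ref{app}.

\section{The conformal region and its target}\label{sec:setting}

Let $X_1,X_2,\dots$ be i.i.d.\ with law $P$ on $\R^d$, $d\ge2$, and fix
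$\alpha\in(0,1)$. Balls $B(x,r)$ are closed, and $\sigma$ is
$(d-1)$-dimensional Hausdorff measure. We write $b_j$ for rational Betti
numbers and $b_*$ for their sum. Put
\[
k:=\lfloor n/2\rfloor+1,\qquad t(z,r):=\#\{i\le n:X_i\in B(z,r)\},\qquad
\delta_n(z):=\min\{r:t(z,r)\ge k\}.
\]
The empirical central sets are $\widehat Q_r:=\{z:t(z,r)\ge k\}$. Let
$R_i(z)$ be the distance from $X_i$ to its $k$-th nearest neighbour among
$z$ and the $X_j$, $j\ne i$. The conformal region of \cite{CJM} is
\[
\gamma^\alpha:=\big\{z:\ 1+\#\{i\le n:R_i(z)\ge\delta_n(z)\}>\alpha(n+1)\big\}.
\]
It contains $X_{n+1}$ with probability at least $1-\alpha$. Its target is
$Q:=\{\dP\le\beta\}$, where $\dP(x):=\inf\{r:P(B(x,r))>1/2\}$ and $\beta$
is the $(1-\alpha)$-quantile of $\dP(X_1)$.

\begin{assumption}\label{A1}
$P$ has a strictly positive $C^1$ density $p$.
\end{assumption}

Let $G(x,r):=P(B(x,r))$. By polar coordinates and the divergence theorem,
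\[
\partial_rG=r^{d-1}\int_{\Sp}p(x+ru)\,\sigma(du),\qquad
\nabla_xG=r^{d-1}\int_{\Sp}u\,p(x+ru)\,\sigma(du).
\]
Hence $G$ is $C^2$ for $r>0$, and so is $\dP$, which solves
$G(x,\dP(x))=1/2$.

\begin{assumption}\label{A2}
$\nabla\dP$ does not vanish on $M:=\{\dP=\beta\}$.
\end{assumption}

Both assumptions are in force throughout. The set $M=\partial Q$ is then a
nonempty compact $C^2$ hypersurface. For $y\in M$ define a measure on
$\Sp$, its mass and its first moment by
\[
\nu_y(du):=\beta^{d-1}p(y+\beta u)\,\sigma(du),\qquad g(y):=\nu_y(\Sp),
\qquad v(y):=\int u\,\nu_y(du).
\]
Then $\nabla\dP=-v/g$ on $M$, so that $0<\|\nabla\dP\|<1$ there, and
$e:=v/\|v\|$ is the inward unit normal. Fix $\rho_0<\beta/2$ so small that
$(y,\zeta)\mapsto y+\zeta e(y)$ is a $C^1$ diffeomorphism on
$M\times[-\rho_0,\rho_0]$ and that $\partial_\zeta G(y+\zeta e(y),r)$ is
bounded below by a positive constant for $|\zeta|,|r-\beta|\le\rho_0$. The
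Jacobian is $1+O(|\zeta|)$. We call the image of
$\{y\}\times[-\rho_0,\rho_0]$ a \emph{normal segment}.

\begin{rem}
If $p$ is positive and real-analytic, as for the Gaussian mixtures used in
\cite{CJM}, then $\dP$ is real-analytic. It has finitely many critical
values on each compact set \cite{SS}, and its level sets are null. Hence
Assumption~\ref{A2} excludes only finitely many $\alpha$ in each interval
$[\alpha_0,1)$, $\alpha_0>0$. For the standard Gaussian it excludes none
(Remark~\ref{rem:gauss}).
\end{rem}

From now on $\ell:=\log n$, $\eps_n:=\ell/\sqrt n$, and $n$ is large.
Positive constants $c,C$ may change from line to line and never depend
on $n$.

\section{The conformal threshold}\label{sec:threshold}

\subsection{Empirical process tools}

Let $\mathcal A$ be the class of Boolean combinations of at most $10d$ sets
$\{q\ge0\}$, with $q$ a polynomial of degree at most two. It has finite
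Vapnik--Chervonenkis dimension. By the relative deviation inequalities
\cite[Theorem~5.1]{BBL}, there is $C=C(d)$ such that any i.i.d.\ sample
$Z_1,\dots,Z_n$, of any law $P'$, satisfies
\begin{equation}\label{eq:VC}
\big|\#\{i:Z_i\in A\}-nP'(A)\big|\le C\big(\sqrt{nP'(A)\ell}+\ell\big)
\qquad\text{for all }A\in\mathcal A
\end{equation}
with probability at least $1-n^{-2}$. We call such a sample \emph{regular}.

\begin{lem}\label{lem:layer}
Let $X_1,\dots,X_n$ be regular.
\begin{enumerate}[(i)]
\item For $z,z'$ in a fixed bounded set, $r,r'\in[\beta/2,2\beta]$ and
$\Delta:=\|z-z'\|+|r-r'|$,
\[
\big|t(z',r')-t(z,r)-n\big(G(z',r')-G(z,r)\big)\big|
\le C\big(\sqrt{n\Delta\ell}+\ell\big).
\]
In particular $|t(z',r')-t(z,r)|\le C(n\Delta+\ell)$.
\item If $|r-\beta|\le\eps_n$ and $\dist(z,M)>C\eps_n$, then
$t(z,r)>k+\sqrt n$ when $z\in Q$, and $t(z,r)<k-\sqrt n$ when $z\notin Q$.
\item If $|r-\beta|\le\eps_n$ and $D\ge\ell$, then $\{z:|t(z,r)-k|\le D\}$
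meets each normal segment in a set of diameter at most $CD/n$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), apply \eqref{eq:VC} to the two set differences of the balls, each
of mass at most $C\Delta$. For (ii), \eqref{eq:VC} gives
$|t/n-G|\le C\sqrt{\ell/n}$ for all balls. Outside a bounded set
$G(z,2\beta)<1/4$. Inside it $|G(z,r)-G(z,\beta)|\le C\eps_n$ and
$|G(z,\beta)-1/2|\ge c\dist(z,M)$, with the sign determined by membership
of $Q$. For (iii), two points of the set at distance $\Delta$ on a normal
segment satisfy $2D\ge cn\Delta-C(\sqrt{n\Delta\ell}+\ell)$ by (i).
\end{proof}

\subsection{Admissible thresholds}

\begin{definition}
Fix a large constant $C_*$. The class $\Tn$ consists of the functions
\[
T(z)=\text{the $j$-th largest of }\ \med\big(r_l^-,\|z-x_l\|,r_l^+\big),
\quad l=1,\dots,m,
\]
where $1\le j\le m\le\ell^2$, $\|x_l\|\le C_*$, the numbers $r_l^-\le r_l^+$
lie in $[\beta-\eps_n,\beta+\eps_n]$, and
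$\max_lr_l^+-\min_lr_l^-\le C_*\ell/n$. We regard $T$ as given together with
its parameters, and put
\[
r_T:=\min_lr_l^-,\qquad W_T:=\{z:t(z,T(z))\ge k\}=\{\delta_n\le T\}.
\]
\end{definition}

The constants in $[\beta-\eps_n,\beta+\eps_n]$ belong to $\Tn$. A statement
that is uniform over $\Tn$ therefore covers $\widehat Q_r$ for every $r$ in
that interval, however it depends on the data. By the next result it also
covers the conformal region.

\begin{prop}\label{prop:threshold}
If $C_*$ is large enough, then almost surely, for all large $n$,
$\gamma^\alpha=W_T$ for some $T\in\Tn$.
\end{prop}

\begin{proof}
Let $q:=\lfloor\alpha(n+1)\rfloor$ and let $T(z)$ be the $q$-th largest
$R_i(z)$. Then $\gamma^\alpha=\{\delta_n\le T\}$. Let $D_i\le D_i'$ be the
$k$-th and $(k+1)$-th smallest of the $n$ distances $\|X_i-X_j\|$, $j=i$
included. Then $D_i=\delta_n(X_i)$ and
$R_i(z)=\med(D_i,\|z-X_i\|,D_i')$. By Borel--Cantelli we may assume that
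the sample is regular.

Let $r_*$ be the $q$-th largest $D_i$. For $r$ near $\beta$, the bound
$|t/n-G|\le C\sqrt{\ell/n}$ places $\widehat Q_r$ between the two sets
$\{\dP\le r\pm C\sqrt{\ell/n}\}$. By the coarea formula, $\dP(X_1)$ has a
density bounded below near $\beta$. The Dvoretzky--Kiefer--Wolfowitz
inequality for the variables $\dP(X_i)$ then gives
$|r_*-\beta|\le C\sqrt{\ell/n}$ for all large $n$, almost surely.

If $D_i\le2\beta$, then $G(X_i,D_i)\ge1/4$ forces $\|X_i\|\le C$ and
$D_i\ge c$. By \eqref{eq:VC}, the shell around $X_i$ with radii $D_i$ and
$D_i+w$ contains a sample point, where $w:=C\ell/n$. So $D_i'\le D_i+w$,
and consequently $r_*\le T\le r_*+w$. Indices with $D_i>r_*+w$ have $R_i>T$
everywhere, and those with $D_i<r_*-w$ have $R_i<T$ everywhere. Hence $T$ is
a fixed order statistic of the $R_i$ with $i\in J:=\{i:|D_i-r_*|\le w\}$.
It remains to show that $|J|\le\ell^2$.

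For $r\in n^{-1}\mathbb Z$ with $|r-\beta|\le\eps_n$, let
$J_r:=\{i:|t(X_i,r)-k|\le C'\ell\}$. By Lemma~\ref{lem:layer}(i), if $C'$ is
large then $J\subset J_r$ for the $r$ nearest to $r_*$. Fix $r$ and put
$m:=\lceil\ell\rceil$. Let $t^-$ be the count $t$ formed from
$X_{m+1},\dots,X_n$ only, and let $V:=\{z:|t^-(z,r)-k|\le C'\ell+m\}$. If
$1,\dots,m\in J_r$, then $X_1,\dots,X_m\in V$. If the whole sample is
regular, then $P(V)\le C\ell/n$ by Lemma~\ref{lem:layer}(ii) and (iii),
because $|t-t^-|\le m$. Since $V$ is independent of $X_1,\dots,X_m$,
\[
\E\Big[\binom{|J_r|}{m}\mathbf 1_{\rm regular}\Big]
\le\binom nm\E\big[P(V)^m\,\mathbf 1\{P(V)\le C\ell/n\}\big]
\le\frac{(C\ell)^m}{m!}.
\]
So the probability that the sample is regular and $|J_r|>\ell^2$ is at most
$(C\ell/(\ell^2-m))^m$. This is summable over $r$ and $n$.
\end{proof}

\section{The local limit at the boundary}\label{sec:local}

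\subsection{Poisson half-spaces}

For $L\ge2$ let $K_L:=[-L/2,L/2]^d$ and $\lambda:=dL$. Given points
$(u_i,a_i)\in\Sp\times\R$, $i\le N$, let $A_m$ be the set of points of
$K_L$ that lie in at least $m$ of the half-spaces
$\{w:\langle w,u_i\rangle\ge a_i\}$. A subset of a cube is \emph{mixed} if
it is neither empty nor the whole cube. It has \emph{complexity at most $N$}
if it is cut out of the cube by unions and intersections of $N$ closed
balls or closed half-spaces.

\begin{definition}
A \emph{local functional} is a measurable real function $F$ of the subsets
of $K_L$ of finite complexity such that:
\begin{enumerate}[(F1)]
\item $F(A)=0$ unless $A$ is mixed;
\item $|F(A)|\le C(1+N)^d$ if $A$ has complexity at most $N$;
\item for all $N,m\ge1$ and almost every $(u_i,a_i)_{i\le N}$, the value of
$F$ on the $m$-fold cover of $K_L$ by the balls $B((R+a_i')u_i',R)$ tends to
$F(A_m)$ as $R\to\infty$ and $(u_i',a_i')\to(u_i,a_i)$.
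\end{enumerate}
\end{definition}

Lemma~\ref{lem:functionals} lists the examples that we need. For $y\in M$,
let $\E_y$ denote expectation when $(u_i,a_i)_{i\le N}$ is a Poisson process
on $\Sp\times[-\lambda,\lambda]$ with intensity $\nu_y\otimes da$. Define
\begin{equation}\label{eq:Lambda}
\phi_F(y):=\E_y\sum_{m=1}^NF(A_m),\qquad
\Lambda(F):=\int_M\frac{\phi_F(y)}{\|v(y)\|}\,\sigma(dy).
\end{equation}
The function $\phi_F$ is continuous, by (F2) and the continuity of
$y\mapsto\nu_y$ in total variation.

\subsection{Conditioning on a blurred sample}\label{sec:blur}

In this subsection $L$ may depend on $n$, with $2\le L\le\ell$. All
estimates are uniform in $L$ and in the objects fixed below. Put
\[
H:=\ell^{\,8d+20},\qquad h:=H/n,\qquad s:=n^{-1/3},\qquad Y_i:=X_i+h\xi_i,
\]
where the $\xi_i$ are uniform on the unit ball and independent of each other
and of the data. We condition on $Y_1,\dots,Y_n$ and assume that this sample
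is regular. Its law has density $p+O(h)$ on bounded sets. Its ball counts
$\tilde t$ therefore satisfy Lemma~\ref{lem:layer}, with an extra error $CH$
in (i) and with $D\ge H$ in (iii).

Partition $M$ into the Voronoi cells of a maximal $s$-separated subset, and
call them \emph{patches}. Fix a patch $\Pi$ with centre $y_0$, so that
$\Pi\subset B(y_0,s)$ and $\sigma(\Pi)\ge cs^{d-1}$. Fix also $T\in\Tn$. A
\emph{neighbour} of $T$ is a $T'\in\Tn$ with the same integer parameters and
with real parameters within $n^{-2}$ of those of $T$.

\paragraph{The layer.}
Call an index $i$ \emph{near} $x$ if $|\|Y_i-x\|-r_T|\le2h$. If $i$ is not
near $x$ and $\|z-x\|+|r-r_T|\le h$, then $X_i\in B(z,r)$ if and only if
$Y_i\in B(x,r_T)$. By \eqref{eq:VC}, at most $C_1H$ indices are near any
point of a fixed large ball, and outside that ball
$\tilde t(x,r_T+2h)<k$. So for $x$ outside
\[
\Lay:=\{x:|\tilde t(x,r_T)-k|\le C_1H\},
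\]
and for every neighbour $T'$, the cube $x+K_L/n$ is contained in $W_{T'}$ or
disjoint from it. The set $\Lay$ lies within $C\eps_n$ of $M$ and meets each
normal segment in a set of diameter at most $Ch$. Let $\Lay_\Pi$ be its part
on the normal segments over $\Pi$, with the measure
$\mu:=n\,\sigma(dy)\,d\zeta/\sigma(\Pi)$. Then
$\Lay_\Pi\subset B(y_0,2s)$ and $\mu(\Lay_\Pi)\le CH$.

\paragraph{Frozen indices.}
A sphere nearly tangent to $M$ can influence much of the patch, so we
condition on its exact position. Call $i$ \emph{frozen} if the direction of
$Y_i-y_0$ is within $1/H$ of $\pm e(y_0)$, and \emph{free} otherwise. Let
$\mathbb P'$ and $\E'$ be conditional on all the $Y_i$ and on the frozen
$X_i$. Under $\mathbb P'$ the free $X_i$ are independent, and $X_i$ has
density proportional to $p$ on $B(Y_i,h)$.

Consider the frozen indices that are near some point of $\Lay_\Pi$ on a
given normal segment. Their $Y_i$ lie in the intersection of a shell of
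width $Ch$ with a double cone of aperture $C/H$. This set has mass at most
$ChH^{1-d}\le C/n$, so there are at most $C\ell$ such indices.

Call $x\in\Lay_\Pi$ \emph{exceptional} if $|\|x-z\|-r_T|\le\ell^2/n$, where
$z$ is a frozen $X_i$ or one of the points $x_l$ that define $T$. Let $O$ be
the set of the other points of $\Lay_\Pi$. Each of the $C\ell$ frozen
spheres just counted is nearly perpendicular to the normal segment, so it
makes a length at most $C\ell^2/n$ exceptional. Each $x_l$ makes a volume at
most $Cs^{d-1}\ell^2/n$ of $B(y_0,2s)$ exceptional. Hence
\begin{equation}\label{eq:exc}
\mu(\Lay_\Pi\setminus O)\le C\ell^4 .
\end{equation}

\paragraph{Active indices.}
For $x\in O$ put
\[
u_i:=\frac{X_i-x}{\|X_i-x\|},\qquad a_i:=n\big(\|X_i-x\|-T(x)\big).
\]
Call $i$ \emph{active} if $|a_i|\le\lambda$. Active indices are free and
near $x$. Let $N_x$ be their number, and let $I_x$ be the number of $i$ with
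$a_i<-\lambda$. Every neighbour $T'$ is constant on $x+K_L/n$, with value
$T(x)+O(n^{-2})$. Therefore
\begin{equation}\label{eq:cover}
n(W_{T'}-x)\cap K_L\ \text{ is the $(k-I_x)$-fold cover of $K_L$ by the
balls }B\big(n(X_i-x),nT'(x)\big),\ i\text{ active}.
\end{equation}

\begin{lem}\label{lem:cond}
Let $x\in O$. Under $\mathbb P'$, each index is active with probability at
most $C\lambda/H$, and $\E'N_x\le C\lambda$. For fixed $\lambda_0\le\lambda$,
the mean measure of $\{(u_i,a_i):|a_i|\le\lambda_0\}$ is at
bounded-Lipschitz distance $o(1)$ from $\nu_{y_0}\otimes da$ on
$\Sp\times[-\lambda_0,\lambda_0]$. Moreover, there is a number $\pi(x)\ge0$
such that, for $1\le m\le N_x$,
\begin{equation}\label{eq:flat}
\big|\mathbb P'(I_x=k-m\mid\text{active indices and their positions})
-\pi(x)\big|\le CN_x^2\big(H^{-1/4}\pi(x)+H^{-5/4}\big).
\end{equation}
\end{lem}

\begin{proof}
Let $\tilde u_i$ be the direction of $Y_i-x$ and
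$\theta_i:=(\|Y_i-x\|-T(x))/h$. Only indices with $|\theta_i|\le3/2$ can be
active. For such a free index, $X_i$ is uniform on $B(Y_i,h)$ up to a factor
$1+O(h)$, and $u_i=\tilde u_i+O(h)$. Let $\kappa$ be the density of one
coordinate of $\xi_1$; it is even and, as $d\ge2$, continuous. Spheres
centred at $x$ are asymptotically flat at scale $h$, so $a_i$ has density
$H^{-1}(\kappa(\theta_i)+o(1))$ on $[-\lambda,\lambda]$. This gives the
first two bounds.

Apply \eqref{eq:VC} to the sets where $\tilde u$ lies in a coordinate box
and $\theta$ in an interval. The error is $O(\sqrt{H\ell})$, and the frozen
indices contribute $O(\ell)$. Thus $H^{-1}$ times the counting measure of
the free $(\tilde u_i,\theta_i)$ is weakly $o(1)$-close to
$\nu_{y_0}\otimes d\theta$ on $\{|\theta|\le3/2\}$. Since $\int\kappa=1$,
the statement on the mean measure follows.

Let $\eta_i$ be independent variables, distributed as $\mathbf 1\{a_i<0\}$
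conditioned on $i$ being inactive, and let $\pi(x)$ be the probability that
$\sum_i\eta_i=k$. At least $cH$ free indices have $|\theta_i|\le1/2$, and
for these $\operatorname{Var}\eta_i\ge c$. Given that the active set is $S$,
$I_x$ is independent of the active positions and has the law of
$\sum_{i\notin S}\eta_i$. Call its mass function $q_S$. Then $\pi(x)$ is
the expectation of $q_S(k-\sum_{i\in S}\eta_i)$. If $|S|\le c'H$ with $c'$
small, then $q_S$ has variance at least $cH$. Apply
Lemma~\ref{lem:bernoulli} with $a=k-m$ and $b=k-\sum_{i\in S}\eta_i$, and
average over $b$, to get \eqref{eq:flat}. If $|S|>c'H$, the right side of
\eqref{eq:flat} exceeds one.
\end{proof}

For $x\in\Lay_\Pi$ let $N_x':=\#\{i:|\|X_i-x\|-r_T|\le\ell^2/n\}$, so that
$N_x'\le C_1H$. Call a family of random variables $(\Phi_x)_{x\in\Lay_\Pi}$
a \emph{local statistic} if, under $\mathbb P'$:
\begin{enumerate}[(a)]
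\item $\Phi_x$ depends only on the $X_i$ with $i$ near $x$, and
$|\Phi_x|\le C(\ell^2N_x')^d\,\mathbf 1\{|t(x,r_T)-k|\le N_x'\}$;
\item for $x\in O$, $\Phi_x=\varphi_x(k-I_x)$, where the function
$\varphi_x$ depends only on the active points, vanishes outside
$\{1,\dots,N_x\}$ and is bounded by $CN_x^d$.
\end{enumerate}
We then write $\Sigma_x:=\sum_m\varphi_x(m)$.

\begin{prop}\label{prop:key}
We have $\int_O\pi\,d\mu=\|v(y_0)\|^{-1}+o(1)$. Every local statistic
satisfies
\begin{gather}
\E'\!\int\Phi\,d\mu=\int_O\pi(x)\,\E'\Sigma_x\,\mu(dx)+o(1),\label{eq:mean}\\
\mathbb P'\Big(\Big|\int\Phi\,d\mu-\E'\!\int\Phi\,d\mu\Big|>n^{-1/20}\Big)
\le2\exp(-n^{1/16}).\label{eq:conc}
\end{gather}
\end{prop}

\begin{proof}
We first bound the contribution of exceptional points. For any
$x\in\Lay_\Pi$, $N_x'$ is at most $C\ell$ plus a sum of independent
indicators with total mean at most $C\ell^2$. So $N_x'\le C\ell^2$ outside
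an event of probability $e^{-\ell^2}$. As in Lemma~\ref{lem:cond},
$t(x,r_T)$ is a sum of independent indicators with variance at least $cH$.
By (a) and Lemma~\ref{lem:bernoulli}, $\E'|\Phi_x|\le C\ell^{4d+2}H^{-1/2}$.
By \eqref{eq:exc}, the exceptional points contribute $O(\ell^{-4})$ to the
mean.

For $x\in O$, (b) and \eqref{eq:flat} give
\begin{equation}\label{eq:pointwise}
\big|\E'\Phi_x-\pi(x)\E'\Sigma_x\big|
\le C\big(H^{-1/4}\pi(x)+H^{-5/4}\big)\,
\E'\Big[N_x^2\sum_m|\varphi_x(m)|\Big].
\end{equation}
The last expectation is at most $C\ell^{d+3}=o(H^{1/4})$. Since
$\mu(O)\le CH$, we obtain \eqref{eq:mean} with the error
$o(1)(1+\int_O\pi\,d\mu)$.

To evaluate $\int_O\pi\,d\mu$, apply this to the local statistic
\[
\Phi_x:=\mathbf 1_{W_T}\big(x+e(y)/n\big)-\mathbf 1_{W_T}(x),
\qquad x=y+\zeta e(y),
\]
which vanishes off $\Lay$. Each normal segment starts outside $W_T$ and ends
inside it, so the integral in $\zeta$ telescopes and $\int\Phi\,d\mu=1$.
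Here
\[
\Sigma_x=\sum_{i\text{ active}}\Big(\mathbf 1\{a_i\le\langle u_i,e(y)\rangle
+O(1/n)\}-\mathbf 1\{a_i\le0\}\Big).
\]
By Lemma~\ref{lem:cond} with $\lambda_0=2$, its mean is
$\langle v(y_0),e(y_0)\rangle+o(1)=\|v(y_0)\|+o(1)$. This proves the first
assertion, and with it \eqref{eq:mean}.

For \eqref{eq:conc}, let $\mu_i:=\mu\{x:i\text{ is near }x\}$. By (a),
moving a free $X_i$ within $B(Y_i,h)$ changes $\int\Phi\,d\mu$ by at most
$d_i:=C(\ell^2H)^d\mu_i$. We have
$\sum_i\mu_i\le C_1H\mu(\Lay_\Pi)\le CH^2$. If $i$ is near
$y+\zeta e(y)\in\Lay_\Pi$, then $|\|Y_i-y\|-\beta|\le C\eps_n$. Let $w$ be
the projection of $y-y_0$ on the tangent space at $y_0$, and $u$ the
direction of $Y_i-y_0$. Then
\[
\|Y_i-y\|=\|Y_i-y_0\|-\langle u,w\rangle+O(s^2),\qquad s^2\le\eps_n .
\]
For a free index the tangential part of $u$ has norm at least $c/H$. So $w$
lies in a slab of width $CH\eps_n$, and
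$\mu_i\le CH^2\eps_n/s=n^{-1/6+o(1)}$. Therefore
$\sum_{i\text{ free}}d_i^2\le n^{-1/6+o(1)}$. McDiarmid's inequality
\cite{McD} bounds the probability of a deviation $\theta$ by
$2\exp(-2\theta^2/\sum d_i^2)$, and \eqref{eq:conc} follows.
\end{proof}

There is a deterministic \emph{net} of at most $\exp(C\ell^3)$ elements of
$\Tn$ such that every element of $\Tn$ is a neighbour of one of them. There
are at most $n^d$ patches. Suppose that a local statistic is chosen for
each patch and each element of the net. Then \eqref{eq:conc} and
Borel--Cantelli show that
\begin{equation}\label{eq:union}
\text{almost surely, for large $n$, all of them satisfy }\
\Big|\int\Phi\,d\mu-\E'\!\int\Phi\,d\mu\Big|\le n^{-1/20}.
\end{equation}

\subsection{A uniform law of large numbers}

\begin{thm}\label{thm:local}
Fix $L\ge2$ and a local functional $F$. Almost surely,
\[
\sup_{T\in\Tn}\Big|\,n\int_{\R^d}F\big(n(W_T-x)\cap K_L\big)\,dx
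-\Lambda(F)\Big|\longrightarrow0 .
\]
\end{thm}

\begin{proof}
For $T$ in the net, let $\Phi_x^+$ and $\Phi_x^-$ be the supremum and the
infimum of $F(n(W_{T'}-x)\cap K_L)$ over the neighbours $T'$ of
$T$.\footnote{These are extrema of Borel functions over finite-dimensional
parameter sets, hence universally measurable.} We check that they are local
statistics. The inequality $\|z-X_i\|\le\med(r_l^-,\|z-x_l\|,r_l^+)$ means
\[
\|z-X_i\|\le r_l^-\quad\text{or}\quad
\big(\|z-X_i\|\le r_l^+\ \text{ and }\ \|z-X_i\|\le\|z-x_l\|\big).
\]
So $\{z:\|z-X_i\|\le T'(z)\}$ is built by unions and intersections from at
most $3\ell^2$ balls and half-spaces. An index not counted by $N_x'$
contributes the same amount to $t(x,r_T)$ and to $t(z,T'(z))$ for every
$z\in x+K_L/n$. Hence (F1) and (F2) give (a). Property (b) follows from
\eqref{eq:cover}.

Next we claim that $\E'\Sigma_x^\pm=\phi_F(y_0)+o(1)$, uniformly in
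$x\in O$, $\Pi$, $T$ and the conditioning. It suffices to check this along
any sequence of these objects with $y_0\to y\in M$. By Lemma~\ref{lem:cond},
the active points $(u_i,a_i)$ come from independent, uniformly rare events,
and their mean measure converges to $\nu_y\otimes da$. They therefore
converge in law to the Poisson process that defines $\E_y$. By
\eqref{eq:cover} and (F3), $\Sigma_x^\pm$ converges in law to
$\sum_mF(A_m)$. Since $|\Sigma_x^\pm|\le CN_x^{d+1}$ and all moments of
$N_x$ stay bounded, the means converge too.

By Proposition~\ref{prop:key} and \eqref{eq:union}, almost surely
$\int\Phi^\pm d\mu=\phi_F(y_0)/\|v(y_0)\|+o(1)$, uniformly over the patches
and the net. Multiply by $\sigma(\Pi)$ and sum over the patches. The right
side becomes a Riemann sum for $\Lambda(F)$. On the left,
$\sigma(dy)\,d\zeta$ may be replaced by $dx$, because the Jacobian is
$1+O(\eps_n)$ and $\int|\Phi^\pm|\,d\mu$ is bounded by a power of $\ell$.
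For every neighbour of $T$, the integrand of the theorem vanishes off $\Lay$
and lies between $\Phi^-$ and $\Phi^+$.
\end{proof}

\section{Betti numbers and surface area}\label{sec:betti}

Let $F_{j,L}(A):=b_j(A)\mathbf 1\{A\text{ mixed}\}$ for $A\subset K_L$.

\begin{thm}\label{thm:betti}
For $0\le j\le d-1$ the limit $c_j:=\lim_{L\to\infty}L^{-d}\Lambda(F_{j,L})$
exists, and almost surely
\[
\sup_{T\in\Tn}\Big|\frac{b_j(W_T)}{n^{d-1}}-c_j\Big|\to0 .
\]
In particular, $b_j(\gamma^\alpha)/n^{d-1}$ and
$b_j(\widehat Q_\beta)/n^{d-1}$ tend to $c_j$ almost surely. The constants
satisfy
\[
0<c_j<\infty,\qquad c_j=c_{d-1-j},\qquad\sum_{j=0}^{d-1}(-1)^jc_j=0 .
\]
Thus $c_0=c_1$ if $d=2$, and $c_0:c_1:c_2=1:2:1$ if $d=3$.
\end{thm}

\begin{proof}
\emph{Convergence.} Let
$E_L(A):=\mathbf 1\{A\text{ mixed}\}(1+\sum_\Gamma b_*(A\cap\Gamma))$, where
$\Gamma$ runs over the proper closed faces of $K_L$. Both $F_{j,L}$ and
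$E_L$ are local functionals by Lemma~\ref{lem:functionals}. Apply
Lemma~\ref{lem:cut} to $W_T$ and a grid of mesh $L/n$, and average over the
translations of the grid. A sum over cubes becomes $(n/L)^d$ times an
integral over their centres. Theorem~\ref{thm:local} then gives, almost
surely,
\[
\limsup_n\ \sup_{T\in\Tn}\Big|\frac{b_j(W_T)}{n^{d-1}}
-\frac{\Lambda(F_{j,L})}{L^d}\Big|\le C_d\frac{\Lambda(E_L)}{L^d}\le\frac CL .
\]
The last step uses Lemma~\ref{lem:arr}(i) and
$\E_y(1+N)^{d-1}\le CL^{d-1}$, with $C$ independent of $L$. So the numbers
$L^{-d}\Lambda(F_{j,L})$ are Cauchy as $L\to\infty$, and the convergence
follows by letting $L$ run through the integers.
Proposition~\ref{prop:threshold} transfers it to $\gamma^\alpha$.

\emph{The two identities.} Dropping the indicator from $F_{j,L}$ changes
$\sum_mF_{j,L}(A_m)$ by at most $N$, which does not affect $c_j$.
Lemma~\ref{lem:arr}(ii) therefore gives $\sum_j(-1)^jc_j=0$. The map
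$w\mapsto-w$ sends $\{\langle w,u\rangle\le a\}$ to
$\{\langle w,u\rangle\ge-a\}$, and the Poisson process is invariant under
$a\mapsto-a$. So the covers $A_m'$ by the opposite half-spaces are, after
this reflection, distributed as the $A_m$. Lemma~\ref{lem:arr}(iii) gives
$c_j=c_{d-1-j}$.

\emph{Positivity.} Take $L=4$ and
$F(A):=b_j(A)\mathbf 1\{A\cap\partial K_4=\emptyset\}$. If $W_T$ misses the
boundary of a grid cube, its part in that cube is a union of components. So
$b_j(W_T)$ is at least the sum of $F$ over the rescaled cubes, and averaging
gives $c_j\ge\Lambda(F)$. By Lemma~\ref{lem:plant}, $\sum_mF(A_m)\ge1$ on a
nonempty open set of configurations. This set has positive probability
because $\nu_y$ has a positive density. Hence $\phi_F>0$ on $M$.
\end{proof}

\begin{thm}\label{thm:area}
Almost surely, uniformly in $T\in\Tn$, and in particular for
$W_T=\gamma^\alpha$,
\[
\sigma(\partial W_T)\longrightarrow
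\int_{\partial Q}\frac{\sigma(dy)}{\|\nabla\dP(y)\|}>\sigma(\partial Q).
\]
\end{thm}

\begin{proof}
Let $F(A):=\sigma(\partial A\cap\operatorname{int}K_L)$. By Fubini's
theorem, $n\int F(n(W_T-x)\cap K_L)\,dx=L^d\sigma(\partial W_T)$. In the
Poisson model, almost every point of each hyperplane inside the cube lies on
the boundary of exactly one $A_m$. So $\sum_mF(A_m)$ is the total area of
the hyperplanes in $K_L$, and $\phi_F(y)=L^dg(y)$. Now apply
Theorem~\ref{thm:local} and recall that $g/\|v\|=1/\|\nabla\dP\|>1$.
\end{proof}

\begin{rem}\label{rem:gauss}
Let $P$ be standard Gaussian. The weight $p(x+ru)$ is proportional to
$\exp(-r\langle x,u\rangle)$, so $\dP$ is radial, with positive radial
derivative away from the origin. Hence Assumption~\ref{A2} holds for every
$\alpha$, and $Q$ is the ball $B(0,R)$ of mass $1-\alpha$. By the formula
for the mean of a von Mises--Fisher law, the area is inflated by the factor
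$I_{d/2-1}(\beta R)/I_{d/2}(\beta R)$, a ratio of modified Bessel functions.
We have no closed form for $c_j$, even in this case, and
Theorem~\ref{thm:betti} does not say at what sample size the spurious
components first become numerous.
\end{rem}

\section{Recovering the shape by dilation}\label{sec:repair}

Write $W^\rho:=\{x:\dist(x,W)\le\rho\}$. Since $(\gamma^\alpha)^\rho$
contains $\gamma^\alpha$, it has coverage at least $1-\alpha$ for every $n$
and every law.

\begin{thm}\label{thm:repair}
There are constants $C_0,\rho_1>0$ such that the following holds almost
surely.
\begin{enumerate}[(i)]
\item For all large $n$, all $T\in\Tn$ and all $\rho\in[C_0\log n/n,\rho_1]$,
a homeomorphism of $\R^d$ maps $Q$ onto $W_T^\rho$, and
$P(W_T^\rho\setminus W_T)\le C\rho$.
\item If $\rho_n\to0$ and $n\rho_n/\log n\to\infty$, then
$\sigma(\partial W_T^{\rho_n})\to\sigma(\partial Q)$ uniformly in $T\in\Tn$.
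\end{enumerate}
\end{thm}

\begin{proof}
Assume that the sample is regular, write $W:=W_T$, and fix
$\tau\in(0,1/4]$. There are $C_\tau$ and $\rho_\tau<\rho_0/2$ such that, for
all $y\in M$ and $z\in W\cap B(y,3\rho_\tau)$,
\begin{equation}\label{eq:cone}
C_\tau\ell/n\le\|w\|\le\rho_\tau\ \text{ and }\
\langle w,e(y)\rangle\ge\tau\|w\|\quad\Longrightarrow\quad z+w\in W .
\end{equation}
Indeed, if $\rho_\tau$ is small then
$G(z+w,r_T)-G(z,r_T)\ge c\tau\|w\|$, by continuity of $\nabla_xG$. As $T$
oscillates by at most $C_*\ell/n$, Lemma~\ref{lem:layer}(i) gives
\[
t(z+w,T(z+w))-t(z,T(z))\ge c\tau n\|w\|-C\big(\sqrt{n\|w\|\ell}+\ell\big),
\]
which is nonnegative if $C_\tau$ is large.

Let $f:=\dist(\cdot,W)$ and $U:=\{x:C_\tau\ell/(\tau n)<f(x)<\rho_\tau\}$. By
Lemma~\ref{lem:layer}(ii), $W$ and $Q$ differ only within $C\eps_n$ of $M$.
So each $x\in U$ has the form $y+\zeta e(y)$ with
$|\zeta|\le f(x)+C\eps_n$. Let $z$ be a nearest point of $W$ to $x$, and let
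$\omega:=(z-x)/f(x)$. We claim that
\begin{equation}\label{eq:normal}
\|\omega-e(y)\|\le2\tau .
\end{equation}
Otherwise the unit vector $w_0$ in the direction of $e(y)-\omega$ satisfies
$\langle w_0,e(y)\rangle=-\langle w_0,\omega\rangle>\tau$. By
\eqref{eq:cone}, $z':=z+\tau f(x)w_0$ lies in $W$. But
$\|z'-x\|^2\le(1-\tau^2)f(x)^2$, which contradicts the choice of $z$.

Take $\tau=1/4$, and let $\rho$ lie strictly between the two bounds that
define $U$. By \eqref{eq:normal}, the upper right derivative of
$\zeta\mapsto f(y+\zeta e(y))$ is at most $-7/8$ at points of $U$. This
function exceeds $\rho$ at $\zeta=-\rho_0$ and vanishes at $\zeta=\rho_0$.
So it takes the value $\rho$ at exactly one point $\psi(y)$, and
$|\psi|\le\rho+C\eps_n$. The graph of $\psi$ is compact, so $\psi$ is
continuous. On each normal segment, take the piecewise linear map that fixes
the ends and sends $0$ to $\psi(y)$, and extend by the identity. This is the
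required homeomorphism. Every $x\in W^\rho\setminus W$ lies on a normal
segment and has $|t(x,r_T)-k|\le Cn\rho$ by Lemma~\ref{lem:layer}(i). Part
(iii) of that lemma bounds the mass of these points by $C\rho$. This
proves (i).

For (ii), fix any $\tau\le1/4$. For large $n$ the graph of $\psi$ lies in
$U$. The normal coordinate $\zeta$ has gradient $e(y)$, and
$\nabla f=-\omega$ almost everywhere. By \eqref{eq:normal}, $f+\zeta$ is
locally $2\tau$-Lipschitz on $U$. For $y,y'$ close to each other this gives
$|\psi(y)-\psi(y')|\le2\tau(|\psi(y)-\psi(y')|+2\|y-y'\|)$, so $\psi$ is
locally $8\tau$-Lipschitz. Since $\psi\to0$ uniformly, the area formula
gives $\sigma(\partial W^{\rho_n})=(1+O(\tau)+o(1))\,\sigma(M)$. Let
$\tau\to0$.
\end{proof}

The choice $\rho_n=(\log n)^2/n$ recovers both the topology and the area
without knowledge of $P$. The order $\log n/n$ in part (i) cannot be
lowered.

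\begin{thm}\label{thm:sharp}
For every $\eta>0$ there is $c_\eta>0$ such that almost surely, for all
large $n$,
\[
b_0(W_T^\rho)\ge n^{d-1-\eta}\qquad\text{for all }T\in\Tn\text{ and }
0\le\rho\le c_\eta\log n/n .
\]
\end{thm}

\begin{proof}
We use Section~\ref{sec:blur} with $L=\theta\ell$, where $\theta\in(0,1)$ is
chosen below. Let $V_0,\dots,V_d\subset\Sp$ be small caps with disjoint
closures around the vertices of a regular simplex. There is $R_0$ such that
$\bigcap_l\{\langle w,u_l\rangle\ge-3\}\subset B(0,R_0)$ whenever
$u_l\in V_l$ for each $l$.

For $T$ in the net and $x\in O$, let $\mathcal E_x$ be the event that there
are exactly $d+1$ active points, one in each $V_l\times[-2,-1]$. Put
$\Phi_x:=\mathbf 1_{\mathcal E_x}\mathbf 1\{I_x=k-d-1\}$ on $O$, and
$\Phi_x:=0$ elsewhere. This is a local statistic with
$\Sigma_x=\mathbf 1_{\mathcal E_x}$. By Lemma~\ref{lem:cond}, each set
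$V_l\times[-2,-1]$ has mean measure at least $c$. A given index can reach
only one of these sets. The activation probabilities $p_i$ satisfy
$\prod_i(1-p_i)\ge e^{-C\lambda}$. Summing over the choices of $d+1$ indices
gives $\mathbb P'(\mathcal E_x)\ge cn^{-C\theta}$, with $c$ and $C$
independent of $\theta$.

Since $N_x=d+1$ on $\mathcal E_x$, inequality \eqref{eq:pointwise} gives
$\E'\Phi_x\ge cn^{-C\theta}(\pi(x)/2-CH^{-5/4})_+$. By the first assertion
of Proposition~\ref{prop:key}, $\E'\int\Phi\,d\mu\ge cn^{-C\theta}$. Choose
$\theta$ with $C\theta\le\min\{\eta/2,1/40\}$. By \eqref{eq:union}, almost
surely for large $n$ and every $T$ in the net, the union over the patches of
the sets $\{x:\Phi_x=1\}$ has volume at least $cn^{-1-\eta/2}$.

Let $\Phi_x=1$ and let $T'$ be a neighbour of $T$. By \eqref{eq:cover},
$n(W_{T'}-x)\cap K_L$ is the intersection of the $d+1$ active balls. Each of
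them contains $0$ and lies in $\{\langle w,u_i\rangle\ge-3\}$. So $x$
belongs to a component of $W_{T'}$ that is contained in $B(x,R_0/n)$ and is
at distance more than $L/(4n)$ from the rest of $W_{T'}$. Such a component
has volume at most $Cn^{-d}$, so there are at least $cn^{d-1-\eta/2}$ of
them. Their dilations are distinct components of $W_{T'}^\rho$ as long as
$\rho\le L/(8n)$. Take $c_\eta:=\theta/8$.
\end{proof}

\appendix
\section{Technical results}\label{app}

The first lemma uses a discrete form of Glaeser's inequality for
nonnegative functions.

\begin{lem}\label{lem:bernoulli}
Let $q$ be the mass function of a sum of independent indicators with
variance at least $V\ge1$. Then $q\le CV^{-1/2}$ and, for all integers
$a,b$,
\[
|q(a)-q(b)|\le C(a-b)^2\big(V^{-1/4}q(b)+V^{-5/4}\big).
\]
\end{lem}

\begin{proof}
The characteristic function has modulus at most $e^{-V(1-\cos\theta)}$.
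Fourier inversion gives the first bound, and shows that the second
differences of $q$ are bounded by $B:=CV^{-3/2}$. Let
$\Delta:=q(b+1)-q(b)$. Then $|q(b+J)-q(b)-J\Delta|\le BJ^2$ for every
integer $J$. Taking $J=\pm\lceil V^{1/4}\rceil$ and using $q\ge0$ gives
$|\Delta|\le V^{-1/4}q(b)+CV^{-5/4}$. Now take $J=a-b$.
\end{proof}

Call a configuration $(u_i,a_i)_{i\le N}$ \emph{generic} if two conditions
hold. First, its hyperplanes are distinct, none contains a facet of $K_L$,
and no $d+1$ of them meet. Second, for every closed face $\Gamma$ of $K_L$
(including $K_L$), every nonempty $I\subset\{1,\dots,N\}$ and either sign,
\[
\max_{w\in\Gamma}\ \min_{i\in I}\ \pm\big(\langle w,u_i\rangle-a_i\big)\ne0 .
\]
Almost every configuration is generic. For the second condition this is seen
by adding the same constant to all the $a_i$.

\begin{lem}\label{lem:functionals}
Let $\Gamma$ be a closed face of $K_L$, possibly $K_L$ itself. The following
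are local functionals:
\[
\mathbf 1\{A\text{ mixed}\},\quad
b_j(A\cap\Gamma)\mathbf 1\{A\text{ mixed}\},\quad
b_j(A)\mathbf 1\{A\cap\partial K_L=\emptyset\},\quad
\sigma(\partial A\cap\operatorname{int}K_L).
\]
\end{lem}

\begin{proof}
(F1) is clear. By a theorem of Basu \cite{Basu}, a subset of $\R^d$ defined
by unions and intersections of non-strict sign conditions on $N$ polynomials
of degree at most two has $b_*\le C_d(1+N)^d$. The boundary of a convex set
has area at most $\sigma(\partial K_L)$ inside $K_L$. These two facts
give (F2).

For (F3), take a generic configuration. The set $A_m\cap\Gamma$ is the union
of the convex sets obtained by intersecting $\Gamma$ with $m$ of the
half-spaces. By genericity, whether a given subfamily of half-spaces has a
common point in $\Gamma$ does not change when they are replaced by close
enough balls. By the nerve theorem, the homotopy type of $A_m\cap\Gamma$
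does not change either. The same argument for the complements shows that the
property $A_m=K_L$ is unchanged. Finally, up to a null set, the boundary of
the cover consists of the points of each sphere that lie in exactly $m-1$
other balls. The spheres converge in $C^1$ to distinct hyperplanes, so the
area converges by dominated convergence.
\end{proof}

\begin{lem}\label{lem:cut}
Let $W\subset\R^d$ be compact and semi-algebraic. Given a cubical grid, let
$\mathcal M$ be the set of its closed cubes $K$ for which $W\cap K$ is
mixed. Then
\[
\Big|b_j(W)-\sum_{K\in\mathcal M}b_j(W\cap K)\Big|\le C_dE,\qquad
E:=\sum_{K\in\mathcal M}\Big(1+\sum_{\Gamma\text{ proper face of }K}
b_*(W\cap\Gamma)\Big).
\]
\end{lem}

\begin{proof}
All the sets below can be triangulated compatibly. Let $\mathcal G$ be a
finite family of faces that is closed under taking subfaces. Filtering by
dimension and using induction,
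\begin{equation}\label{eq:faces}
b_*\Big(W\cap\bigcup\mathcal G\Big)
\le\sum_{\Gamma\in\mathcal G}b_*(W\cap\Gamma,W\cap\partial\Gamma)
\le C_d\sum_{\Gamma\in\mathcal G}b_*(W\cap\Gamma).
\end{equation}
We may assume $W\ne\emptyset$, so that $E\ge1$. Let $W_0$ be the union of
the cubes contained in $W$, and $W_1:=W\cap\bigcup\mathcal M$. Then
$W=W_0\cup W_1$, and $W_0\cap W_1=\partial W_0$ is a union of faces of cubes
in $\mathcal M$. So $b_*(\partial W_0)\le C_dE$. The Mayer--Vietoris
sequence for $W_0$ and the closure of its complement gives
$b_*(W_0)\le1+b_*(\partial W_0)$. The sequence for $W_0$ and $W_1$ then
gives $|b_j(W)-b_j(W_1)|\le C_dE$.

Let $Z:=\bigcup_{K\in\mathcal M}W\cap\partial K$. By excision,
$b_j(W_1,Z)=\sum_{K\in\mathcal M}b_j(W\cap K,W\cap\partial K)$. Passing from
relative to absolute Betti numbers on both sides costs at most
$b_*(Z)+\sum_Kb_*(W\cap\partial K)$, which is at most $C_dE$ by
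\eqref{eq:faces}.
\end{proof}

\begin{lem}\label{lem:arr}
For a generic configuration of $N$ half-spaces, let $A_m'$ be the $m$-fold
cover of $K_L$ by the opposite closed half-spaces. With sums over
$1\le m\le N$:
\begin{enumerate}[(i)]
\item $\sum_mb_*(A_m\cap\Gamma)\le C_d(1+N)^{d-1}$ for every proper face
$\Gamma$ of $K_L$;
\item the Euler characteristics satisfy $0\le\sum_m\chi(A_m)\le N$;
\item $\big|\sum_mb_j(A_m)-\sum_mb_{d-1-j}(A_m')\big|\le C_d(1+N)^{d-1}$ for
$0\le j\le d-1$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The hyperplanes cut $\Gamma$ into a polyhedral complex with at most
$C_d(1+N)^{d-1}$ cells. The set $Z_m:=A_m\cap\overline{\Gamma\setminus A_m}$
is a subcomplex, and Mayer--Vietoris gives
$b_*(A_m\cap\Gamma)\le1+b_*(Z_m)$. Each point lies on at most $d$
hyperplanes, so each cell belongs to at most $d$ of the $Z_m$.

(ii) The function $\sum_m\mathbf 1_{A_m}$ is the sum of the indicators of
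the $N$ half-spaces within $K_L$. The Euler characteristic extends linearly
to the span of the indicators of compact convex sets. So $\sum_m\chi(A_m)$
is the number of half-spaces that meet $K_L$.

(iii) Alexander duality in the sphere $K_L/\partial K_L$ identifies
$b_j(A_m,A_m\cap\partial K_L)$ with the reduced Betti number of degree
$d-1-j$ of $\operatorname{int}K_L\setminus A_m$. This set is the
$(N-m+1)$-fold cover of the open cube by the opposite open half-spaces. By
genericity it has the same nerve as $A'_{N-m+1}$, hence the same homology.
So $|b_j(A_m)-b_{d-1-j}(A'_{N-m+1})|\le1+b_*(A_m\cap\partial K_L)$. Sum over
$m$, and use \eqref{eq:faces} and (i).
\end{proof}

The last lemma rests on the density of sums of ridge functions, familiar
from the approximation theory of neural networks.

\begin{lem}\label{lem:plant}
Let $L=4$ and $0\le j\le d-1$. There are $N$, $m$ and a nonempty open set of
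configurations in $(\Sp\times(-\lambda,\lambda))^N$ for which
$A_m\cap\partial K_4=\emptyset$ and $b_j(A_m)\ge1$.
\end{lem}

\begin{proof}
Let $S$ be a round $j$-sphere of radius one centred at $0$, and
$f:=-\dist(\cdot,S)$. By the Stone--Weierstrass theorem, $f$ is within
$1/10$ on $K_4$ of a trigonometric polynomial, which we write as
$\sum_{l=1}^Rg_l(\langle w,u_l\rangle)$ with unit vectors $u_l$. Let
$\eta:=1/(50R)$. On $[-\lambda,\lambda]$, each $g_l$ is within $2\eta$ of a
step function with jumps $\pm\eta$ at distinct interior points. Up to an
additive constant, each upward or downward step is $\eta$ times the
indicator of a half-space. Let $n(w)$ count the half-spaces so obtained that
contain $w$.

After a small enough perturbation of all the half-spaces, a point of $K_4$
changes its membership of at most one of them for each $l$. Hence there is a
constant $c'$ such that $|\eta\,n(w)+c'-f(w)|<1/5$ on $K_4$ throughout an
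open set of configurations. The set $\{w\in K_4:\eta\,n(w)+c'\ge-1/4\}$ is
$A_m$ for a fixed $m$. It contains $S$ and lies in $\{\dist(\cdot,S)<1/2\}$,
which misses $\partial K_4$ and retracts onto $S$. So the $j$-th homology of
$S$ injects into that of $A_m$.
\end{proof}

\end{document}
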